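\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,mathtools}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newenvironment{proof}[1][\!]{\noindent{\em Proof #1. }}{\hfill$\blacksquare$\vskip 5pt}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Equilibria of delayed neural fields under output proportional feedback with unbounded or non-monotone activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Keywords.} delayed neural fields, equilibrium, unbounded activation, ReLU, continuous selection, fixed point.

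\paragraph{Abstract.}
It was shown in \cite{btca} that a class of delayed neural fields under output proportional feedback has an equilibrium when the activation functions are continuous, non-decreasing and bounded. The unbounded case, notably that of Rectified Linear Units (ReLU), was left open. We remove monotonicity, and we replace boundedness by a condition linking the synaptic kernels to the asymptotic slopes of the closed loop, which are assumed bounded. This condition always holds for bounded activation functions. For ReLU, it is necessary and sufficient for the field and all its subfields to have an equilibrium for every input. When the kernels and inputs are bounded, a second condition covers firing rates with arbitrary growth at $+\infty$.

\section{Introduction}

We study the two-population delayed neural field of \cite[Section 4]{chaillet}:
\begin{subequations}\label{eq:z}
\begin{align}
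\tau_1(r)\frac{\partial z_1}{\partial t}(r,t)&=-z_1(r,t)+S_1\Bigg(I_1^\star(r)+\alpha(r)u(r,t)+\sum_{j=1}^2\int_\Omega w_{1j}(r,r')z_j(r',t-d_j(r,r'))\dd r'\Bigg),\\
\tau_2(r)\frac{\partial z_2}{\partial t}(r,t)&=-z_2(r,t)+S_2\Bigg(I_2^\star(r)+\sum_{j=1}^2\int_\Omega w_{2j}(r,r')z_j(r',t-d_j(r,r'))\dd r'\Bigg).
\end{align}
\end{subequations}
Here $z_i$ is the activity of population $i$ on a compact set $\Omega\subset\R^q$ of positive measure. Throughout, the time constants $\tau_i$ are positive, the delays $d_j$ take values in some interval $[0,\bar d]$, the kernels $w_{ij}$ belong to $L^2(\Omega^2;\R)$, the inputs $I_i^\star$ belong to $L^2(\Omega;\R)$, and $\alpha:\Omega\to\R_+$ is bounded and measurable. The activation functions $S_i:\R\to\R$ are continuous. The loop is closed on the first population by
\begin{equation}\label{eq:cont}
u(r,t)=-k(z_1(r,t)-z_{\textit{ref}}(r)),\qquad k\geq0,\quad z_{\textit{ref}}\in L^2(\Omega;\R).
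\end{equation}
This feedback was proposed to attenuate parkinsonian oscillations, and its analysis in \cite{chaillet,detorakis} takes the existence of an equilibrium as a hypothesis.

Building on the uncontrolled case \cite[Theorem 3.6]{faugeras}, Brivadis, Tamekue, Chaillet and Auriol \cite[Theorem 2.1]{btca} verified this hypothesis for bounded $S_i$. Monotonicity of the $S_i$ is a standing assumption of their paper, and it is what allows them to invert the non-compact part $x\mapsto x+k\alpha S_1(x)$ of the equation. Apart from the linear and contractive cases, they leave unbounded activation functions open. ReLU and half-squaring \cite{heeger} are therefore not covered, and neither are the non-monotone functions that model depolarization block \cite{meijer}.

More is known for finite ReLU networks $\dot z=-z+\max(0,Wz+f)$, whose equilibria solve a linear complementarity problem. There is exactly one equilibrium for every $f$ if and only if $I-W$ is a P-matrix \cite[Theorem IV.1]{nozari}. By a theorem of Cottle \cite{cottle}, every subnetwork has at least one equilibrium for every $f$ if and only if $I-W$ is strictly semimonotone. In the continuum, the equilibrium equation with $k=0$ is of Hammerstein type. Br\'ezis and Browder \cite{brezis} solve such equations without growth restriction when the opposite of the synaptic operator is monotone from $L^1$ to $L^\infty$, a hypothesis that excludes self-excitation.

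This note removes both boundedness and monotonicity from the theorem of \cite{btca}. Theorem~\ref{th:main} gives an existence condition that involves only the kernels, the feedback and the asymptotic slopes of the $S_i$. For bounded slopes, the condition is optimal in the class of position-dependent activation functions. Theorem~\ref{th:relu} specializes it to ReLU and its bounded perturbations, and extends Cottle's theorem to neural fields. Theorem~\ref{th:super} allows superlinear growth in both populations when the data are bounded.

\section{Main result}

Let $D$ be the disjoint union of two copies of $\Omega$, one for each population, with the Lebesgue measure. Its points are still denoted by $r$. We identify $L^2(\Omega;\R)^2$ with $X:=L^2(D;\R)$, whose norm is $\|\cdot\|$, and we write $\|\cdot\|_p$ for $L^p$ norms and $x^\pm:=\max(0,\pm x)$. Relations between elements of $X$ hold almost everywhere. Let $W_{ij}$ be the integral operator with kernel $w_{ij}$. The operator $W:=(W_{ij})$ is Hilbert--Schmidt on $X$, hence compact. Set
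\[
\kappa:=(k\alpha,0),\qquad f:=(I_1^\star+k\alpha z_{\textit{ref}},I_2^\star),
\]
and $S(r,\cdot):=S_i$ on the $i$-th copy of $\Omega$. The equilibria of \eqref{eq:z}-\eqref{eq:cont} are the solutions $z\in X$ of
\begin{equation}\label{eq:eq}
z=S(\cdot,f+Wz-\kappa z).
\end{equation}
We call $f$ the input. It ranges over all of $X$ when $(I_1^\star,I_2^\star)$ does.

We allow the activation to depend on the position: an \emph{activation function} is any map $S:D\times\R\to\R$ that is measurable in $r$ and continuous in $x$. Given measurable $\ell_\pm:D\to[0,\infty]$, we say that $S$ has \emph{slopes at most $\ell_\pm$} if for every $\eps>0$ there is a constant $b_\eps\geq0$ such that
\begin{equation}\label{eq:slopes}
-b_\eps-(\ell_-(r)+\eps)x^-\leq S(r,x)\leq b_\eps+(\ell_+(r)+\eps)x^+,\qquad (r,x)\in D\times\R,
\end{equation}
where $\infty\cdot0=0$. If each $S_i$ is bounded above on $\R_-$ and bounded below on $\R_+$, as is every bounded or non-decreasing function, then \eqref{eq:slopes} holds with $\ell_\pm=\limsup_{x\to\pm\infty}S_i(x)/x$ on population $i$. The \emph{closed-loop slopes} are
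\[
m_\pm:=\frac1{\kappa+1/\ell_\pm}\qquad(1/0=\infty,\ 1/\infty=0).
\]
They are bounded when $\ell_\pm$ are. If $\inf k\alpha>0$, they are bounded on the first population whatever the growth of $S_1$. Finally, a \emph{self-sustained pattern} of $W$, or simply a pattern, is a function $v\in X\setminus\{0\}$ such that
\begin{equation}\label{eq:pattern}
-m_-(Wv)^-\leq v\leq m_+(Wv)^+.
\end{equation}

\begin{thm}\label{th:main}
Let $k\geq0$, and let $\ell_\pm:D\to[0,\infty]$ be measurable and such that $m_\pm$ are bounded.
\begin{enumerate}
\item[(a)] If $W$ has no self-sustained pattern, then for every activation function with slopes at most $\ell_\pm$ and every $f\in X$, the closed loop \eqref{eq:z}-\eqref{eq:cont} has an equilibrium in $X$. All equilibria satisfy $\|z\|\leq C(1+\|f\|)$, with $C$ independent of $f$.
\item[(b)] If $W$ has a self-sustained pattern and $\ell_\pm$ are bounded, then there is no equilibrium in $X$ for some $f\in X$ and some position-dependent activation function with slopes at most $\ell_\pm$ that is non-decreasing and Lipschitz in $x$.
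\end{enumerate}
\end{thm}

For bounded $S_i$ we have $m_\pm=0$, and \eqref{eq:pattern} forces $v=0$. Thus (a) contains \cite[Theorem 2.1]{btca} and shows that it holds without monotonicity.

For ReLU, necessity does not require modifying the activation functions. Given a measurable set $A\subset D$, the \emph{subfield on $A$} is the closed loop in which only the neurons of $A$ project. In other words, $W$ is replaced by $W_A:z\mapsto W(\one_Az)$.

\begin{thm}\label{th:relu}
For $i\in\{1,2\}$, let $S_i$ be continuous and such that $S_i(x)-\ell_ix^+$ is bounded for some $\ell_i\in\R_+$. Set $m:=(\ell_1/(1+k\alpha\ell_1),\ell_2)$. The following are equivalent.
\begin{enumerate}
\item[(i)] No $v\in X\setminus\{0\}$ satisfies $0\leq v\leq m(Wv)^+$.
\item[(ii)] Every subfield has an equilibrium in $X$ for every $f\in X$.
\item[(iii)] There is $C>0$ such that, for every $f\in X$, the closed loop \eqref{eq:z}-\eqref{eq:cont} has an equilibrium with $\|z\|\leq C(1+\|f^+\|)$.
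\end{enumerate}
If all the kernels are non-negative, these are also equivalent to the existence of an equilibrium of \eqref{eq:z}-\eqref{eq:cont} in $X$ for every $f\in X$.
\end{thm}

When $S_2$ is superlinear, $m_+$ is infinite on the second population. For bounded kernels, the condition on patterns is then replaced by one on the sign of the real number
\[
\Gamma:=\sup\Big\{\essinf_{\{v>0\}}\,(Wv-\kappa v)\ :\ v\in L^\infty(D),\ v\geq0,\ \|v\|_1=1\Big\}.
\]

\begin{thm}\label{th:super}
Let the kernels $w_{ij}$ be bounded, and let each $S_i$ be continuous, bounded below on $\R$ and bounded on $\R_-$.
\begin{enumerate}
\item[(a)] If $\Gamma<0$, then \eqref{eq:z}-\eqref{eq:cont} has an equilibrium in $L^\infty(D)$ for every $f\in L^\infty(D)$.
\item[(b)] If $\Gamma>0$ and $S_i(x)/x\to+\infty$ as $x\to+\infty$ for both $i$, then some subfield has no equilibrium in $X$ for some constant $f$.
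\end{enumerate}
\end{thm}

To prove these results, we split \eqref{eq:eq} into the linear relation $y=f+Wz$ and the local equation
\begin{equation}\label{eq:local}
z=S(r,y-\kappa(r)z).
\end{equation}
Let $y,z\in\R$ satisfy \eqref{eq:local}, and suppose that $S(r,x)\leq b+Lx^+$ for all $x$, where $b\geq0$, $L\in[0,\infty]$ and $\kappa+1/L>0$. If $z>b$, then $L>0$, and $x:=y-\kappa z$ is positive and at least $(z-b)/L$. Hence $y=x+\kappa z\geq(\kappa+1/L)(z-b)$. In all cases,
\begin{equation}\label{eq:upper}
z\leq b+\frac{y^+}{\kappa+1/L}.
\end{equation}
Lower bounds are treated symmetrically, and $L\mapsto L/(1+\kappa L)$ is $1$-Lipschitz on $\R_+$. So if \eqref{eq:slopes} holds and $m_\pm$ are bounded, every solution of \eqref{eq:local} satisfies
\begin{equation}\label{eq:envelope}
-b_\eps-(m_-+\eps)y^-\leq z\leq b_\eps+(m_++\eps)y^+.
\end{equation}

Without monotonicity, the solution set of \eqref{eq:local} may be disconnected, and there may be no solution that is a continuous function of $y\in\R$. The first lemma overcomes this at the level of functions, using that $D$ has no atoms. It relies on the following theorem of Bressan and Colombo \cite[Theorem 3]{bressan}. \emph{For a finite non-atomic measure, every lower semicontinuous set-valued map from a separable metric space to $L^1$ with nonempty, closed, decomposable values has a continuous selection.} A set is decomposable if, together with $\varphi$ and $\varphi'$, it contains $\one_E\varphi+(1-\one_E)\varphi'$ for every measurable $E$.

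\begin{lem}\label{lem:selection}
Let $S$ have slopes at most $\ell_\pm$, with $m_\pm$ bounded. There is a set-valued map $\Phi$ from $X$ to $X$, with nonempty convex values, such that:
\begin{enumerate}
\item[(1)] every $z\in\Phi(y)$ satisfies $z=S(\cdot,y-\kappa z)$;
\item[(2)] if $y_n\to y$ strongly, $z_n\in\Phi(y_n)$ and $z_n\rightharpoonup z$ weakly, then $z\in\Phi(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
Step 2 uses an idea of Ricceri \cite{ricceri}: if a continuous function is constant on no interval, its inverse becomes lower semicontinuous once local extrema are discarded. This idea was applied to implicit integral equations in \cite{cammaroto,anello}. Intervals of constancy may occur here. We collapse them in Step 1, by a measurable version of the classical monotone-light factorization, and restore them in Step 3.

Set $H(r,x):=x+\kappa(r)S(r,x)$. By \eqref{eq:slopes}, $H(r,x)\to\pm\infty$ as $x\to\pm\infty$.

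\emph{Step 1: collapsing the intervals of constancy.} Let $(\theta_n)_{n\geq1}$ enumerate $\mathbb Q$, and define
\begin{align*}
\omega_\theta(r,x)&:=\sign(x-\theta)\max_{x'\text{ between }\theta\text{ and }x}|H(r,x')-H(r,\theta)|,\\
p(r,x)&:=\omega_0(r,x)+\sum_{n\geq1}2^{-n}\arctan\omega_{\theta_n}(r,x).
\end{align*}
These functions are measurable in $r$, and continuous and non-decreasing in $x$. Because of the term $\omega_0$, $p(r,x)\to\pm\infty$ as $x\to\pm\infty$. If $H(r,\cdot)$ is constant on $[x,x']$, so is every $\omega_\theta(r,\cdot)$. If it is not, then for any rational $\theta\in(x,x')$ we have $\omega_\theta(r,x)\leq0\leq\omega_\theta(r,x')$, with at least one strict inequality. Hence $p(r,x)=p(r,x')$ if and only if $H(r,\cdot)$ is constant on $[x,x']$.

It follows that $H(r,x)=h(r,p(r,x))$ for a unique $h:D\times\R\to\R$, that $h(r,\cdot)$ is constant on no nontrivial interval, and that $h(r,s)\to\pm\infty$ as $s\to\pm\infty$. The fibre $P(r,s):=\{x:p(r,x)=s\}$ is a nonempty compact interval, and
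\begin{equation}\label{eq:proper}
\text{if $p(r,x_n)\to s$, then $(x_n)$ is bounded and its cluster points lie in $P(r,s)$.}
\end{equation}
In particular $h(r,\cdot)$ is continuous. The function $\xi(r,s):=\min P(r,s)$ is jointly measurable, because $\xi(r,s)\leq x$ if and only if $p(r,x)\geq s$. Thus $h(r,s)=H(r,\xi(r,s))$ is measurable in $r$.

\emph{Step 2: selecting a root.} Call $s\in\R$ a \emph{crossing} of the level $y\in\R$ at $r$ if every neighbourhood of $s$ contains a point where $h(r,\cdot)<y$ and a point where $h(r,\cdot)>y$. The crossings form a compact subset of $\{s:h(r,s)=y\}$.

Suppose that $y,\sigma_-,\sigma_+$ are measurable functions with $h(\cdot,\sigma_-)<y<h(\cdot,\sigma_+)$ on a measurable set $E$. We claim that there is a measurable $\sigma$ on $E$, lying between $\sigma_-$ and $\sigma_+$, such that $\sigma(r)$ is a crossing of $y(r)$ at $r$. Where $\sigma_-<\sigma_+$, take
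\[
\sigma(r):=\inf\{s\in\mathbb Q:\ s>\sigma_-(r),\ h(r,s)>y(r)\}\in(\sigma_-(r),\sigma_+(r)).
\]
This function is measurable, and $\sigma(r)$ is a limit of points where $h(r,\cdot)>y(r)$. On $[\sigma_-(r),\sigma(r)]$ the function $h(r,\cdot)$ is at most $y(r)$ and is constant on no subinterval. So $\sigma(r)$ is also a limit of points where $h(r,\cdot)<y(r)$. The case $\sigma_->\sigma_+$ is symmetric, and the claim follows.

For $y\in X$, let $\mathcal C(y)$ be the set of measurable $\sigma:D\to\R$ such that $\sigma(r)$ is a crossing of $y(r)$ at almost every $r$. It is nonempty: apply the claim with $\sigma_-(r)$ and $\sigma_+(r)$ the first terms of $(\theta_n)$ at which $h(r,\cdot)$ is respectively below and above $y(r)$. The set
\[
F(y):=\{\arctan\sigma:\sigma\in\mathcal C(y)\}\subset L^1(D)
\]
is decomposable. It is closed because the sets of crossings are compact.

We check that $F$ is lower semicontinuous. Let $y_n\to y$ in $X$, $\sigma\in\mathcal C(y)$ and $\delta>0$. Choose $\sigma_\pm(r)$ as above, but among the rationals within distance $\delta$ of $\sigma(r)$. Put $E_n:=\{h(\cdot,\sigma_-)<y_n<h(\cdot,\sigma_+)\}$. Since $y_n\to y$ in measure, $|D\setminus E_n|\to0$. Define $\sigma_n\in\mathcal C(y_n)$ by the claim on $E_n$, and by any element of $\mathcal C(y_n)$ elsewhere. Then
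\[
\|\arctan\sigma_n-\arctan\sigma\|_1\leq\delta|D|+\pi|D\setminus E_n|.
\]
As $\delta$ is arbitrary, $\dist(\arctan\sigma,F(y_n))\to0$, which is the required lower semicontinuity. The Bressan--Colombo theorem now provides $\sigma_y\in\mathcal C(y)$ such that $y\mapsto\arctan\sigma_y$ is continuous from $X$ to $L^1(D)$.

\emph{Step 3: definition of $\Phi$.} The set $J(r,s):=S(r,P(r,s))$ is a compact interval, so
\[
\Phi(y):=\{z\in X:\ z(r)\in J(r,\sigma_y(r))\text{ for almost every }r\}
\]
is convex. If $z(r)=S(r,x)$ with $x\in P(r,\sigma_y(r))$, then $x+\kappa(r)z(r)=h(r,\sigma_y(r))=y(r)$. This gives (1). Together with \eqref{eq:envelope}, it also shows that the measurable function $S(\cdot,\xi(\cdot,\sigma_y))$ lies in $X$. Hence $\Phi(y)\neq\emptyset$.

For (2), extract a subsequence along which $\sigma_{y_n}\to\sigma_y$ almost everywhere. By \eqref{eq:proper} and the continuity of $S(r,\cdot)$, we have $\dist(z_n(r),J(r,\sigma_y(r)))\to0$ almost everywhere. By Mazur's lemma, $z$ is the almost everywhere limit of a sequence whose $n$-th term is a convex combination of the $z_j$, $j\geq n$. The distance to an interval is a convex function, so $z(r)\in J(r,\sigma_y(r))$ almost everywhere.
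\end{proof}

\begin{lem}\label{lem:fixed}
In the setting of Lemma~\ref{lem:selection}, let $f\in X$ and $R\geq0$. There exist $z\in X$ and $\lambda\in[0,1]$ such that $z\in\lambda\Phi(f+Wz)$, with $\lambda=1$ if $\|Wz\|\leq R$.
\end{lem}

\begin{proof}
We use the Kakutani--Fan--Glicksberg theorem \cite{glicksberg}: a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.

Set $\chi(z):=\min\{1,(R+1-\|Wz\|)^+\}$ and $G(z):=\chi(z)\Phi(f+Wz)$. The values of $G$ are nonempty and convex. By \eqref{eq:envelope}, they all lie in one closed ball $B$ of $X$, which is compact and metrizable for the weak topology. Let $z_n\rightharpoonup z$ in $B$ and $\chi(z_n)\zeta_n\rightharpoonup g$, with $\zeta_n\in\Phi(f+Wz_n)$. Since $W$ is compact, $Wz_n\to Wz$ and $\chi(z_n)\to\chi(z)$. By \eqref{eq:envelope}, a subsequence of $(\zeta_n)$ has a weak limit $\zeta$, and $\zeta\in\Phi(f+Wz)$ by Lemma~\ref{lem:selection}. Thus $g=\chi(z)\zeta\in G(z)$, and the graph of $G$ is weakly closed in $B\times B$. We take for $z$ a fixed point of $G$, and $\lambda=\chi(z)$.
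\end{proof}

The a priori bound comes from the normalization argument that is customary for complementarity problems, see \cite[Chapter 3]{cps}.

\begin{lem}\label{lem:bound}
If $m_\pm$ are bounded and $W$ has no pattern, there exist $\eps,C>0$ such that $\|z\|\leq C\|g\|$ whenever $z,g\in X$, $g\geq0$ and
\begin{equation}\label{eq:sub}
-g-(m_-+\eps)(Wz)^-\leq z\leq g+(m_++\eps)(Wz)^+.
\end{equation}
\end{lem}

\begin{proof}
Otherwise, by homogeneity, there are $z_n,g_n$ satisfying \eqref{eq:sub} with $\eps=1/n$, $\|z_n\|=1$ and $\|g_n\|\to0$. Along a subsequence, $z_n\rightharpoonup v$ and $Wz_n\to Wv$. The outer members of \eqref{eq:sub} converge strongly and the cone of non-negative functions is weakly closed, so $v$ satisfies \eqref{eq:pattern}. If $M$ is a bound for $m_\pm$, then $1\leq\|g_n\|+(M+1)\|Wz_n\|$. Hence $Wv\neq0$, and $v$ is a pattern, a contradiction.
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(a)]
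Take $\eps$ and $C$ from Lemma~\ref{lem:bound}, let $M$ be a bound for $m_\pm$, and set $g:=b_\eps+(M+\eps)|f|$. Let $z$ and $\lambda$ be given by Lemma~\ref{lem:fixed} with $R:=C\|W\|\|g\|$. The lower bound in \eqref{eq:envelope} is non-positive and the upper bound is non-negative. Both therefore hold for the elements of $\lambda\Phi(y)$, and taking $y=f+Wz$ shows that $z$ satisfies \eqref{eq:sub}. Thus $\|z\|\leq C\|g\|$ and $\|Wz\|\leq R$. So $\lambda=1$, and $z$ solves \eqref{eq:eq}. Every solution of \eqref{eq:eq} satisfies \eqref{eq:sub} as well, which gives the estimate.
\end{proof}

The converse statements use a pattern of the adjoint $W^*$ as a certificate of non-existence. The next lemma obtains one from the existence result just proved. For matrices and $m_-=0$, it corresponds to the known invariance of strict semimonotonicity under transposition \cite[Section 3.9]{cps}. For $\psi\in X$, set
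\[
\phi_\psi(r,y):=m_+(r)\one_{\{\psi>0\}}(r)\,y^+-m_-(r)\one_{\{\psi<0\}}(r)\,y^-.
\]

\begin{lem}\label{lem:dual}
Let $m_\pm$ be bounded. If $\psi$ is a pattern of $W^*$, then the equation $z=\phi_\psi(\cdot,\psi+Wz)$ has no solution in $X$. Moreover, $W$ has a pattern if and only if $W^*$ has one.
\end{lem}

\begin{proof}
Suppose that $z$ is a solution, and put $y:=\psi+Wz$ and $\eta:=W^*\psi$. Where $\psi>0$, we have $m_+\eta\geq\psi$, so $\eta z\geq\psi y^+\geq\psi y$. Where $\psi<0$, we have $m_-\eta\leq\psi$, so $\eta z\geq|\psi|y^-\geq\psi y$. Where $\psi=0$, we have $\eta z=0=\psi y$. Integrating gives $\langle\psi,Wz\rangle\geq\|\psi\|^2+\langle\psi,Wz\rangle$, which is impossible.

Now let $v$ be a pattern of $W$. By the first part, with $W$ and $W^*$ exchanged, the equation $z=\phi_v(\cdot,v+W^*z)$ has no solution. The activation function $\phi_v$ has slopes at most $m_\pm$. Theorem~\ref{th:main}(a), applied with $(W^*,0,m_\pm)$ in place of $(W,k,\ell_\pm)$, shows that $W^*$ has a pattern. The reverse implication is symmetric.
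\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(b)]
By Lemma~\ref{lem:dual}, $W^*$ has a pattern $\psi$. Take $f:=\psi$ and $S(\cdot,x):=\ell_+\one_{\{\psi>0\}}x^+-\ell_-\one_{\{\psi<0\}}x^-$. For this $S$, the only solution of \eqref{eq:local} is $z=\phi_\psi(r,y)$. Hence \eqref{eq:eq} has no solution, again by Lemma~\ref{lem:dual}.
\end{proof}

\begin{proof}[of Theorem~\ref{th:relu}]
Write $\ell=(\ell_1,\ell_2)$ and choose $b$ with $|S(\cdot,x)-\ell x^+|\leq b$. Condition (i) says that $W$ has no pattern for $m_+=m$ and $m_-=0$. Every solution of \eqref{eq:local} satisfies
\begin{equation}\label{eq:two}
my^+-b\leq z\leq my^++b.
\end{equation}
The upper bound is \eqref{eq:upper}. The lower bound follows from $z+b\geq0$ and $z+b\geq\ell(y-\kappa z)\geq\ell y-\kappa\ell(z+b)$.

Assume (i). If $v$ is a pattern of $W_A$, then $\one_Av$ is nonzero and is a pattern of $W$. So $W_A$ has no pattern, and Theorem~\ref{th:main}(a) gives (ii). By \eqref{eq:two}, the equilibria obtained for $A=D$ satisfy \eqref{eq:sub} with $g=b+mf^+$. Lemma~\ref{lem:bound} then gives (iii).

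Assume that (i) fails. By Lemma~\ref{lem:dual}, there is $\psi\neq0$ with $0\leq\psi\leq m\eta^+$, where $\eta:=W^*\psi$. On $A:=\{\psi>0\}$ we have $\eta>0$ and $m\eta\geq\psi$. If $y,z\in X$ satisfy \eqref{eq:local}, then $\psi y\leq m\eta y^+\leq\eta(z+b)$ on $A$, whence
\begin{equation}\label{eq:cert}
\langle\psi,y\rangle\leq\int_A\eta z+b\|\eta\|_1.
\end{equation}
Fix $c>0$ with $c\|\psi\|_1>2b\|\eta\|_1$, and let $f$ be any input equal to $c$ on $A$.

For $y=f+W_Az$, the left-hand side of \eqref{eq:cert} equals $c\|\psi\|_1+\int_A\eta z$, which contradicts the choice of $c$. So the subfield on $A$ has no equilibrium, and (ii) fails. We note for later use that this conclusion needs only the lower bound $S(\cdot,x)\geq\ell x^+-b$.

For an equilibrium $z$ of the whole field, \eqref{eq:cert} with $y=f+Wz$ reads
\begin{equation}\label{eq:cert2}
c\|\psi\|_1\leq b\|\eta\|_1-\int_{D\setminus A}\eta z.
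\end{equation}
If (iii) held, the inputs $f_n:=c\one_A-n\one_{D\setminus A}$ would have equilibria $z_n$ bounded in $X$. The sequence $(Wz_n)$ would be relatively compact, so $\|(Wz_n-n)^+\|\to0$. By \eqref{eq:two}, $|z_n|\leq b+m(Wz_n-n)^+$ on $D\setminus A$. Then \eqref{eq:cert2} would give $c\|\psi\|_1\leq2b\|\eta\|_1$ in the limit. Hence (iii) fails.

Finally, if the kernels are non-negative, then $\eta\geq0$. Since $z\geq-b$, inequality \eqref{eq:cert2} contradicts the choice of $c$ directly, and the whole field has no equilibrium for the input $f$.
\end{proof}

\begin{proof}[of Theorem~\ref{th:super}]
(a) Let $K$ be a bound for the $|w_{ij}|$, and choose $b\geq0$ such that $S_i\geq-b$ on $\R$ and $S_i\leq b$ on $\R_-$. For $n\geq1$ the activation function $\min(S,n)$ is bounded, so Theorem~\ref{th:main}(a) provides $z\in L^\infty(D)$ with
\[
z=\min(S(\cdot,x),n),\qquad x:=f+Wz-\kappa z.
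\]
Let $v:=(z-b)^+$. Since $|z-v|\leq b$,
\[
|x-(Wv-\kappa v)|\leq C_0:=\|f\|_\infty+b(K|D|+\|\kappa\|_\infty).
\]
On $\{v>0\}$ we have $S(\cdot,x)>b$, hence $x>0$, hence $Wv-\kappa v\geq-C_0$. If $v\neq0$, the definition of $\Gamma$ gives $\Gamma\geq-C_0/\|v\|_1$. In all cases $\|v\|_1\leq C_0/|\Gamma|$, and therefore $x\leq R:=C_0+KC_0/|\Gamma|$. The number $R$ does not depend on $n$, and both $S_i$ are bounded on $(-\infty,R]$. For $n$ large the truncation is thus inactive, and $z$ solves \eqref{eq:eq}.

(b) There are $\gamma>0$ and a bounded nonzero $v\geq0$ with $Wv-\kappa v\geq\gamma$ on $\{v>0\}$. With $\ell:=\|v\|_\infty/\gamma$ and $m:=\ell/(1+\kappa\ell)$, this gives $0\leq v\leq m(Wv)^+$. The hypotheses on the $S_i$ imply that $S_i(x)\geq\ell x^+-b$ for some $b\geq0$. As noted in the previous proof, some subfield then has no equilibrium for a large constant input.
\end{proof}

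\section{Remarks}

Raising the gain decreases $m_\pm$, so the condition of Theorem~\ref{th:main} persists for larger gains once it holds. Whether it can be reached depends only on the unactuated set $U\subset D$, which consists of the second population and of the part of the first where $\alpha=0$. Write $m^k_\pm$ for the closed-loop slopes at gain $k$, and assume that they are bounded for some $k$. They decrease pointwise to $m_\pm^\infty:=\ell_\pm\one_U$. Then \emph{$W$ has no pattern for large $k$ if and only if it has no pattern for the slopes $m_\pm^\infty$}. Indeed, a pattern for $m_\pm^\infty$ is a pattern for every gain. Conversely, suppose that $v_k$ are patterns of norm one along a sequence $k\to\infty$. They satisfy \eqref{eq:sub} for the slopes $m^\infty_\pm$, with
\[
g_k=(m^k_+-m_+^\infty+m^k_--m_-^\infty)|Wv_k|.
\]
Since $(Wv_k)$ is relatively compact, $\|g_k\|\to0$ by dominated convergence. By Lemma~\ref{lem:bound}, there is a pattern for $m_\pm^\infty$.

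In particular, assume that $\alpha\geq\underline\alpha>0$, and that $\ell_\pm\leq L$ on the second population with $L\|W_{22}\|<1$. This is the kind of small-gain hypothesis on the uncontrolled population under which input-to-state stability is studied in \cite{chaillet}. A pattern satisfies $k\underline\alpha\|v_1\|\leq\|(Wv)_1\|$ and $\|v_2\|\leq L\|(Wv)_2\|$, so there is none when
\[
k\underline\alpha>\|W_{11}\|+\frac{L\|W_{12}\|\|W_{21}\|}{1-L\|W_{22}\|}.
\]
Above this gain, an equilibrium exists for every input and every continuous non-decreasing $S_1$, however fast it grows.

Unlike such norm estimates, the condition of Theorem~\ref{th:main} takes the signs of the kernels into account. Let $\ell_-=0$, $w_{11}\geq0$ and $w_{12},w_{22}\leq0$, and let $m_1$ be the restriction of $m_+$ to the first population. Then there is no pattern if and only if the spectral radius $\varrho(m_1W_{11})$ is less than $1$. Indeed, a pattern has $v_1\neq0$, since otherwise $Wv\leq0$. It also satisfies $0\leq v_1\leq m_1W_{11}v_1$, and iterating gives $\varrho(m_1W_{11})\geq1$. Conversely, if $\varrho(m_1W_{11})\geq1$, the Krein--Rutman theorem provides a non-negative eigenfunction $v_1$ for this value, and $(v_1,0)$ is a pattern. For ReLU and $\alpha=1$, the condition is
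\[
k>\varrho(W_{11})-1,
\]
whatever the size of the other three kernels. If $w_{11}=0$, every gain $k\geq0$ is admissible.

The condition $\Gamma<0$ also holds at high gain if the second population inhibits itself locally. Assume that $|w_{ij}|\leq K$, $\alpha\geq\underline\alpha>0$, $w_{22}\leq0$, and $w_{22}(r,r')\leq-c$ for $|r-r'|\leq\delta$, where $c,\delta>0$. Partition $\Omega$ into $N$ measurable cells of diameter at most $\delta$. Suppose that $v\geq0$, $\|v\|_1=1$ and $Wv-\kappa v\geq-c/(4N)$ on $\{v>0\}$. Then $k\underline\alpha v_1\leq K+c$, so $\|v_1\|_1\leq\min\{1/2,c/(8NK)\}$ once $k$ exceeds a threshold independent of $v$. The integral of $v_2$ over some cell is then at least $1/(2N)$. On that cell $(Wv)_2\leq-3c/(8N)$, a contradiction. Thus $\Gamma\leq-c/(4N)$ for large $k$. One threshold serves for all bounded inputs and all activation functions of Theorem~\ref{th:super}, including half-squaring and exponentials.

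Continuity of the activation functions cannot be dropped: for $W=0$, $k\alpha=1$, $f_1=1/2$ and $S_1$ the Heaviside function, there is no equilibrium. Also, in contrast with the monotone case discussed in \cite{btca}, smooth data need not yield a continuous equilibrium. Take $W=0$, $k\alpha=1$, $\Omega=[-5,5]$, $f_1(r)=r$ and $S_1=-2\tanh$. Then $x=f_1-z_1$ solves $x(r)-2\tanh x(r)=r$. The range of a continuous solution would contain $[-3,3]$, and $x\mapsto x-2\tanh x$ would be injective on that interval, which it is not.

For kernels of both signs, the subfields cannot be omitted from Theorem~\ref{th:relu}(ii), because the whole field alone needs less. In the setting of that theorem, suppose that some input $f$ has no equilibrium. Lemma~\ref{lem:fixed} with $R=n$, together with \eqref{eq:two}, gives $\lambda_n\in[0,1]$ and $z_n$ with $\|z_n\|\to\infty$ and $|z_n-\lambda_nm(f+Wz_n)^+|\leq b$. By compactness of $W$, a subsequence of $z_n/\|z_n\|$ converges strongly to a nonzero solution of
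\begin{equation}\label{eq:eigen}
v=\lambda m(Wv)^+,\qquad\lambda\in(0,1].
\end{equation}
So the whole field has an equilibrium for every input as soon as \eqref{eq:eigen} has no nonzero solution. For example, take ReLU, $|\Omega|=1$, $k=0$, $w_{11}=w_{21}=2$, $w_{12}=-2$ and $w_{22}=0$. A nonzero solution of \eqref{eq:eigen} would be constant on each population, with $v_2=2\lambda v_1>0$ and $4\lambda^2-2\lambda+1=0$, which is impossible. Yet $(1,0)$ is a pattern.

Two cases are therefore not settled here. We do not characterize the signed kernels for which the whole ReLU field, regardless of its subfields, has an equilibrium for every input. Theorem~\ref{th:super} also leaves out the borderline value $\Gamma=0$. Our results concern existence only, and do not address uniqueness or stability.

\end{document}
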